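# Covariates Are Complements of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm learns the weights of independent Gaussian covariates by optimally tuned ridge regression. I show that every group of covariates creates value that none of its subgroups creates: all Harsanyi dividends of the value of data are positive. The result is exact. It holds for every sample size, number of covariates and profile of signals, whereas even increasing differences were known only in a high-dimensional limit. The value of a dataset is therefore proportional to the probability that it contains a random team of covariates. With many covariates, the size of the team is that of a branching process, and its mean is the learning multiplier. Under Shapley bargaining, every merger of data holders hurts those who merge and benefits all other parties. Pairwise complementarity survives when the firm adds the covariates to an arbitrary kernel model of its own data.

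**JEL Classification:** C55, C71, C78, D24, D83, L86.

**Keywords:** value of data, complementarity, Harsanyi dividends, ridge regression, Wishart matrices, data markets.

## 1 Introduction

A lender can buy three files on its applicants, from a utility, a retailer and a telephone company. The files are statistically independent, and the lender's model has no interaction terms. Is the retailer's file worth more once the lender has the utility's? Does the third file strengthen that link or weaken it? The first question bears on whether the sellers' marginal contributions exceed what the files are worth. The second bears on whether two sellers gain by selling jointly, and whether the third should fear it.

Colla Rizzi (2026) identifies why independent covariates interact: an observed covariate stops acting as noise, so the firm estimates the other weights better. That paper answers the first question in a limit in which the sample and the number of covariates grow without bound and each covariate becomes negligible. For finite data it proves superadditivity, which leaves open whether a covariate's contribution keeps rising as the firm accumulates others. It does not address the second question.

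This paper answers both questions, and their analogues of every order, without a limit. The sample may be small, and a few covariates may carry most of the signal.

**Total complementarity.** The *dividend* of a group of covariates is the part of its value that is not attributable to its proper subgroups. If the firm knew the weights, only single covariates would have dividends. When it must learn them, every group has a strictly positive dividend, provided one of its members is available at prediction (Theorem 1). An additive statistical model thus yields a production function that is a mixture of Leontief technologies. Each unit of value requires a *team* of covariates and is lost if one member is missing.

**Scale and richer models.** When the firm forecasts a density and is judged by the logarithmic score, every dividend rises with every observation (Theorem 2). Pairwise complementarity also holds whatever else the firm has. Its own data may be non-Gaussian, enter nonlinearly and have correlated errors (Theorem 3).

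**The multiplier and the market.** The *learning multiplier* of Colla Rizzi (2026) is one plus the elasticity of the learning curve. I show that it is the limit of the expected size of the team, and I find the limiting distribution of that size (Proposition 1). Teams also determine the outcome of Shapley bargaining. Holders who merge always lose and everyone else gains, so fragmented ownership does not correct itself (Proposition 2). Pairwise complementarity does not imply this conclusion.

**Related literature.** The closest work is Colla Rizzi (2026), whose environment and terminology I adopt. Schäfer (2025) derives increasing returns to covariates from correlation, with known weights, and Börgers et al. (2013) study complementarity between two signals with a known joint distribution. For a known regression function with independent inputs, explained variance has nonnegative dividends, which are the components of the analysis of variance (Efron and Stein 1981; Owen 2014). That argument does not apply here, because the firm conditions on past outcomes, and conditioning makes the covariates dependent.

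Dividends are due to Harsanyi (1963), and the representation of such set functions by random sets to Choquet (1954). The resulting technology resembles that of Kremer (1993). Agarwal et al. (2019) pay sellers of features their Shapley values, and Segal (2003) shows that third differences govern the profitability of mergers under such rules. I derive the sign of those differences from learning.

The proof rests on an exact formula for real Wishart matrices with arbitrary covariance. Its first step, which writes a ratio of determinants as a Gaussian integral, follows Recher et al. (2012), who obtain the eigenvalue density as a twofold integral. Summing over the size of the matrix is a device of Harer and Zagier (1986), and Gao et al. (1998) give a related formula for complex data. To my knowledge, the positivity that the formula below displays is new.

**Roadmap.** Section 2 sets out the model and Section 3 the main theorem. Section 4 treats scale and richer models, Section 5 the multiplier, and Section 6 bargaining. All proofs are in the Appendix.

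## 2 Model

### 2.1 Data-Generating Process

The covariates are indexed by $\mathcal K=\{1,\dots,K\}$. The firm learns from individuals $i=1,\dots,N$ and predicts for individual $0$. The target variable is

$$y_i=\sum_{k\in\mathcal K}\beta_kx_{ik}+\varepsilon_i .$$

The covariates $x_{ik}\sim\mathcal N(0,\lambda_k)$ are independent, and $\lambda_k>0$ is the *signal* of covariate $k$. Weights and errors are centered, mutually uncorrelated and independent of the covariates, with $\mathbb V(\beta_k)=1$ and $\mathbb V(\varepsilon_i)=\nu>0$. I normalize $\nu+\sum_k\lambda_k=1$. The firm knows these variances but not the shape of the distribution of weights and errors.

The covariates in a nonempty set $\mathcal A\subseteq\mathcal K$ are available at prediction. The others are *post-prediction covariates*.

### 2.2 Datasets and Their Value

A firm that holds the group $S\subseteq\mathcal K$ observes $\boldsymbol y=(y_1,\dots,y_N)$, the columns $\boldsymbol x_k=(x_{1k},\dots,x_{Nk})$ for $k\in S$, and $x_{0k}$ for $k\in S\cap\mathcal A$. The *value* of this dataset is the reduction in squared error that the firm can guarantee,

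$$V_N(S)\equiv1-\inf_{\hat y}\ \sup\ \mathbb E\big[(y_0-\hat y)^2\big].$$

The infimum is over all functions of the data, and the supremum is over the distributions of weights and errors just described. Write

$$\nu_S\equiv\nu+\sum_{k\notin S}\lambda_k,\qquad \boldsymbol W_S\equiv\nu_S\boldsymbol I_N+\sum_{k\in S}\boldsymbol x_k\boldsymbol x_k^\top .$$

The *fraction learned* of weight $k$ is $\ell_k(S)\equiv\mathbb E[\boldsymbol x_k^\top\boldsymbol W_S^{-1}\boldsymbol x_k]$ if $k\in S$, and zero otherwise.

**Lemma 1 (Value).** *The ridge predictor $\hat y=\sum_{k\in S\cap\mathcal A}x_{0k}\,\boldsymbol x_k^\top\boldsymbol W_S^{-1}\boldsymbol y$ is optimal. Its risk is the same under every admissible distribution, and*

$$V_N(S)=\sum_{k\in\mathcal A}\lambda_k\,\ell_k(S).$$

This is also the Bayesian value when the weights in $S$ are Gaussian and the rest of the target variable is Gaussian noise of known variance. In Colla Rizzi (2026) the omitted weights are Gaussian too, so the firm also learns the variance of that noise. The two values differ by $O(K^{-1/2})$ in the limit studied there (see Equation (11) of that paper). My exact results concern $V_N$.

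### 2.3 Dividends

For a function $f$ of groups, the *dividend* of $T$ is

$$\mathsf df(T)\equiv\sum_{S\subseteq T}(-1)^{|T\setminus S|}f(S).$$

Dividends are the unique numbers such that $f(S)=\sum_{T\subseteq S}\mathsf df(T)$ for all $S$. Nonnegative dividends imply supermodularity, but the converse is false.

## 3 Total Complementarity

### 3.1 Every Group Has a Dividend

**Theorem 1 (Total complementarity).** *For every $N\ge1$, every $K$, all signals, every group $T$ and every $k\in T$,*

$$\mathsf d\ell_k(T)\ \ge\ N\lambda_k\int_0^\infty\frac{e^{-\nu_Tu}}{(1+2\lambda_ku)^{1+N/2}}\prod_{j\in T\setminus\{k\}}\left(\frac1{\sqrt{1+2\lambda_ju}}-e^{-\lambda_ju}\right)du\ >\ 0. \tag{1}$$

*Hence $\mathsf dV_N(T)>0$ if $T$ contains a covariate available at prediction, and $\mathsf dV_N(T)=0$ otherwise.*

A single observation shows the mechanism. When $N=1$, $W_S$ is a number, and $1/W_S=\int_0^\infty e^{-uW_S}du$. The expectation of the integrand is a product over covariates. An unobserved covariate $j$ contributes $e^{-\lambda_ju}$, and an observed one contributes the larger factor $(1+2\lambda_ju)^{-1/2}$. A product of positive factors, each raised by a different covariate, has positive dividends.

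With several observations, the matrices $\boldsymbol x_j\boldsymbol x_j^\top$ do not commute and the product structure is lost. The proof recovers it in the generating function over all sample sizes, at the cost of one more integral. The gain from observing a covariate is then a power series with nonnegative coefficients, which gives the sign at each sample size. Equation (7) in the Appendix gives every dividend exactly.

### 3.2 Teams

Write $\bar V\equiv V_N(\mathcal K)$. By Theorem 1, the numbers $\mathsf dV_N(T)/\bar V$ are probabilities. The *team* $\mathcal T$ is a random nonempty group with this distribution.

**Corollary 1 (Teams).**

*(i) For every group, $V_N(S)=\bar V\Pr(\mathcal T\subseteq S)$.*

*(ii) Let $S_0,S_1,\dots,S_m$ be disjoint groups whose union meets $\mathcal A$, with $S_1,\dots,S_m$ nonempty. Then*

$$\sum_{I\subseteq\{1,\dots,m\}}(-1)^{m-|I|}\,V_N\Big(S_0\cup\bigcup_{i\in I}S_i\Big)>0 .$$

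*(iii) If the firm adds covariates in uniformly random order, expected value has positive forward differences of every order up to $K$ in the number of covariates.*

With $m=2$, part (ii) says that a group is worth strictly more to a firm that holds more. With $m=3$, it says that any third group strengthens this complementarity.

Part (iii) bears on Carballa-Smichowski et al. (2025), who add health covariates in random order and find that returns eventually fall. In this model, neither a small sample nor a few dominant covariates can produce such a fall.

Independence is needed only between the sources that the firm combines.

**Corollary 2 (Correlation within sources).** *Partition the covariates into sources. Within each source, let the Gaussian covariates and the weights have arbitrary nonsingular covariance matrices. Across sources, let covariates be independent and weights uncorrelated. Then, for every $\mathcal A$, value has nonnegative dividends as a function of the set of sources.*

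Some restriction across sources is necessary, since a copy of a file that the firm already holds is worthless.

## 4 Scale and Richer Models

### 4.1 Scale and Scope

Under quadratic loss, observations and covariates can become substitutes in large samples (Colla Rizzi 2026, Section 4.2). This reversal depends on how accuracy is rewarded.

Let $\mathcal A=\mathcal K$, and let the firm announce the density $\mathcal N(\hat y,v)$, where $v$ is the mean squared error of $\hat y$ given the observed covariates. Relative to announcing $\mathcal N(0,1)$, its expected logarithmic score rises by $U_N(S)\equiv-\frac12\mathbb E[\ln v]$.

**Theorem 2 (Scale and scope).** *For every nonempty $T$, the dividend $\mathsf dU_N(T)$ is positive and strictly increasing in $N\ge0$.*

Under this criterion, a firm with more observations, more covariates, or both is willing to pay more for any new group of covariates.

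### 4.2 Adding Covariates to Any Kernel Model

A firm that buys covariates usually has a model of its own. Replace the errors by arbitrary square-integrable terms,

$$y_i=g_i+\sum_k\beta_kx_{ik},$$

and let the firm hold its own data $\boldsymbol w$. Assume that $(g_0,\dots,g_N,\boldsymbol w)$ is independent of the weights and covariates, and that $\mathbb E[\boldsymbol g\boldsymbol g^\top\mid\boldsymbol w]$ is positive definite, where $\boldsymbol g=(g_1,\dots,g_N)$. For example, $g_i$ may be an unknown function of a text or an image, with any covariance kernel, plus heteroskedastic and correlated errors.

Let $\tilde V(S)$ be the reduction in squared error from the best predictor that is linear in $\boldsymbol y$, with coefficients that depend freely on $\boldsymbol w$ and the observed covariates. This predictor is kernel ridge regression.

**Theorem 3 (Complementarity in any kernel model).** *For all groups $S$ and $S'$,*

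$$\tilde V(S\cup S')+\tilde V(S\cap S')\ge\tilde V(S)+\tilde V(S').$$

The generating function behind Theorem 1 is unavailable here, and the proof uses a separate matrix inequality (Lemma 4).

## 5 The Learning Multiplier

In this section $\mathcal A=\mathcal K$. Removing covariate $k$ destroys the value of the teams that contain it. Summing over covariates gives

$$\sum_{k}\big[\bar V-V_N(\mathcal K\setminus\{k\})\big]=\bar V\,\mathbb E|\mathcal T|. \tag{2}$$

Expected team size is thus the exact factor by which marginal contributions exceed value.

Now let $K\to\infty$ with $N/K\to n\in(0,\infty)$. Let the rescaled signals $\omega_k=K\lambda_k$ be uniformly bounded, with empirical distribution converging to a distribution $H$ whose mean lies in $(0,1)$. Value converges to the unique solution $\mathcal V\in(0,1)$ of

$$\mathcal V=\psi(\mathcal V),\qquad\psi(x)\equiv\int\frac{n\omega^2}{n\omega+1-x}\,dH(\omega)$$

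(Colla Rizzi 2026, Theorem 1). The learning multiplier is $1+\alpha$, where $\alpha\equiv-\partial\ln(1-\mathcal V)/\partial\ln n$ is the elasticity of the learning curve.

**Proposition 1 (Team size).** *The size $|\mathcal T|$ converges in distribution to the total population of a Galton–Watson process with one ancestor and offspring generating function $f(x)=\psi(\mathcal Vx)/\mathcal V$. The mean number of offspring is $\alpha/(1+\alpha)$, and $\mathbb E|\mathcal T|\to1+\alpha$.*

One can read the ancestor as a weight that the firm applies, its offspring as covariates that help to learn it, their offspring as covariates that help to learn them, and so on.

The convergence of the mean also justifies an interchange of limits. Colla Rizzi (2026) obtains total claims of $(1+\alpha)\mathcal V$ by letting $K$ grow first and holdings shrink afterward. By Equation (2), the same limit holds when each holder owns a single covariate throughout.

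## 6 The Market for Covariates

Let $m\ge2$ holders own nonempty groups that partition $\mathcal K$, and allow post-prediction covariates again. A coalition that includes the firm is worth the value of its members' covariates. Any other coalition is worth zero. Let $J$ be the number of holders whose groups meet the team, and write $1+a\equiv\mathbb E[J]\le\mathbb E|\mathcal T|$.

**Proposition 2 (Division of value).**

*(i) The holders' marginal contributions sum to $(1+a)\bar V>\bar V$, and the sum rises strictly when a holding is split.*

*(ii) The firm's Shapley value is $\bar V\,\mathbb E[1/(1+J)]$. It is at least $\bar V/(2+a)$ and less than $\bar V/2$.*

*(iii) Any merger of holders strictly lowers their joint Shapley value, and strictly raises that of the firm and of every other holder.*

*(iv) If each holder supplies its data independently with probability $t$, expected value lies between $t^{1+a}\bar V$ and $t\bar V$.*

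Part (i) extends the excess of claims over value in Colla Rizzi (2026) to finite data. Parts (ii) and (iv) give the learning curve two new uses. In the limit of Section 5, however ownership is divided, the firm keeps at least the share $1/(2+\alpha)$ of value, and random refusals leave at least the share $t^{1+\alpha}$.

Part (iii) makes consolidation a public good among the bargaining parties. Each holder wants the others to pool their data and would prefer to divide its own.

This conclusion needs more than supermodularity. Suppose there are four holders, and the firm with any $j$ of them is worth $\max\{j-1,0\}$. This game is supermodular, and each holder's Shapley value is $9/20$. If two holders merge, they receive $11/12>9/10$, and each of the others receives $5/12<9/20$. Theorem 1 shows that learning from independent covariates never generates such a game.

## 7 Conclusion

Complementarity among independent covariates does not depend on a high-dimensional approximation, and it does not stop at pairs. Learning gives every group that contains a usable covariate a dividend of its own. The dividends define a random team, whose expected size converges to the learning multiplier and whose composition determines bargaining payoffs.

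Two questions remain open. I do not know whether Theorem 1 extends to non-Gaussian covariates, or whether it holds at finite $K$ for a Bayesian firm that also learns the variance of its noise.

# Appendix: Proofs

## A Proofs for Sections 2 and 3

**Proof of Lemma 1.** Given the observed covariates, $\boldsymbol y\boldsymbol y^\top$ has mean $\boldsymbol W_S$, and $y_0\boldsymbol y$ has mean $\boldsymbol\gamma\equiv\sum_{k\in S\cap\mathcal A}x_{0k}\boldsymbol x_k$. Under every admissible distribution, the predictor $\boldsymbol\gamma^\top\boldsymbol W_S^{-1}\boldsymbol y$ therefore has risk

$$1-\mathbb E[\boldsymbol\gamma^\top\boldsymbol W_S^{-1}\boldsymbol\gamma]=1-\sum_{k\in\mathcal A}\lambda_k\ell_k(S).$$

Now take the errors and the weights in $S$ to be Gaussian, and the other weights to be random signs, all independent. The omitted terms are then independent $\mathcal N(0,\nu_S)$ variables, so this predictor is the posterior mean. No predictor does better under this distribution. ∎

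**Notation.** For $\mu>0$, $c\ge1$ and $|\zeta|<1$, define

$$b=c-\zeta,\qquad\delta=1-2c\zeta+\zeta^2,\qquad r=\sqrt{1+2\mu},\qquad D=b^2+2c\mu b+\mu^2,$$

$$F=\frac{b+\mu\zeta}{\sqrt D},\qquad G=\frac{\mu^2}{D^{3/2}},\qquad M=\frac{\sqrt D-(1+\mu-c\zeta)}{r^2-\zeta^2}.$$

We have $D=(\xi_+-\zeta)(\xi_--\zeta)$ with $\xi_\pm=c+\mu(c\pm\sqrt{c^2-1})>1$, so these functions are analytic in $|\zeta|<1$. For $\zeta\in(0,1)$, we have $0<F\le1$ and $0<G\le\mu^2/b^3$.

**Lemma 2 (Identities and signs).**

*(a) $\partial_cF=\delta G$ and $\partial_\zeta F=(2c^2-1+\mu-c\zeta)G$. As $c\to\infty$, $F\to1/r$.*

*(b) $\partial_cM=(c+\zeta M)/\sqrt D$, $-\partial_\mu M=M(1+M)/\sqrt D$ and $\partial_c^2M=G$. As $c\to\infty$, $\partial_cM\to1/(r-\zeta)$.*

*(c) $F-\delta\,\partial_cM=\zeta(1+2M)$, and $M=0$ at $c=1$.*

*(d) The Taylor coefficients in $\zeta$ of $D^{-1/2}$, $G$ and $F-e^{-\mu}$ are positive, and those of $M$ are nonnegative.*

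*Proof.* (a) Over the denominator $D^{3/2}$, the two derivatives have numerators

$$D-(b+\mu\zeta)(b+\mu b+\mu c)=\mu^2\delta,$$

$$(\mu-1)D+(b+\mu\zeta)(b+\mu c)=\mu^2(2c^2-1+\mu-c\zeta).$$

The limit follows from $D=r^2c^2-2(1+\mu)\zeta c+\mu^2+\zeta^2$.

(b) Since $D=(1+\mu-c\zeta)^2+(r^2-\zeta^2)(c^2-1)$, the function $M$ solves

$$(1+M)(1+r^2M)-(c+\zeta M)^2=0.$$

The derivative of the left side with respect to $M$ is $2\sqrt D$, so implicit differentiation gives the first two identities. The expression for $D$ as a quadratic in $c$ gives $\partial_c^2\sqrt D=\mu^2(r^2-\zeta^2)D^{-3/2}$ and $\partial_c\sqrt D\to r$. These give the other two claims.

(c) At $c=1$, $\sqrt D=1+\mu-\zeta$. Hence $M=0$ and

$$F-\delta\,\partial_cM=\frac{1-\zeta+\mu\zeta-(1-\zeta)^2}{1+\mu-\zeta}=\zeta.$$

By (a) and (b), both sides of the claimed identity have derivative $2\zeta\,\partial_cM$ with respect to $c$.

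(d) The factorization of $D$ proves the claim for $D^{-1/2}$ and $G$. At $\zeta=0$,

$$F=(1+2\mu+\mu^2/c^2)^{-1/2}\ge(1+\mu)^{-1}>e^{-\mu}.$$

Because $c\xi_-\le c^2+\mu$, we can write $2c^2-1+\mu-c\zeta=c(\xi_--\zeta)+c_0$, where $c_0\ge0$ does not depend on $\zeta$. Thus

$$\partial_\zeta F=c\mu^2(\xi_--\zeta)^{-1/2}(\xi_+-\zeta)^{-3/2}+c_0G,$$

which has positive coefficients.

Finally, write $M=\sum_nm_n(c)\zeta^n$ and $D^{-1/2}=\sum_nd_n(c)\zeta^n$. By (b) and (c), $m_n(1)=0$ and $m_n'=c\,d_n+\sum_{i<n}m_i\,d_{n-1-i}$. Induction on $n$ gives $m_n\ge0$. ∎

For $u>0$, a subscript $j$ on $r,D,F,G,M$ means evaluation at $\mu_j\equiv\lambda_ju$. For a group $S$, define

$$\Phi\equiv e^{-\nu_Su}\prod_{j\in S}F_j,\qquad\Gamma\equiv e^{-\nu_Su}\sum_{j\in S}G_j\prod_{i\in S\setminus\{j\}}F_i,\qquad\Phi_\infty\equiv e^{-\nu_Su}\prod_{j\in S}r_j^{-1}.$$

By Lemma 2(a), $\partial_c\Phi=\delta\Gamma$, and $\Phi\to\Phi_\infty$ as $c\to\infty$.

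**Lemma 3 (Product formula).** *For all positive $\nu_S$, $(\lambda_j)_{j\in S}$ and $u$, and all $\zeta\in(0,1)$,*

$$\mathcal Z\equiv\sum_{N\ge1}\zeta^{N-1}\,\mathbb E\operatorname{tr}e^{-u\boldsymbol W_S}=\frac{\Phi|_{c=1}}{(1-\zeta)^2}+\int_1^\infty\Gamma\,dc. \tag{3}$$

*Proof.* Write $\boldsymbol W=\boldsymbol W_S$ and $\sigma=\nu_S$. Sums and products over $j$ run over $S$, and $[\,\cdot\,]$ extracts a Taylor coefficient. The proof does not use the normalization of total variance.

*Step 1: the expected inverse is a double integral.* Let $N\ge2$. We have $\operatorname{tr}\boldsymbol W^{-1}=(\partial_\sigma\det\boldsymbol W)/\det\boldsymbol W$ and

$$\frac1{\det\boldsymbol W}=(2\pi)^{-N}\int_{\mathbb R^{N\times2}}e^{-\frac12\operatorname{tr}(\boldsymbol W\boldsymbol U\boldsymbol U^\top)}\,d\boldsymbol U.$$

The law of $\boldsymbol W$ is invariant under orthogonal conjugation. Inside the expectation we may therefore replace $\boldsymbol U\boldsymbol U^\top$ by $\operatorname{diag}(t_1,t_2,0,\dots,0)$, where $t_1>t_2>0$ are the eigenvalues of $\boldsymbol U^\top\boldsymbol U$.

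By the eigenvalue density of a $2\times2$ Wishart matrix (Muirhead 1982, Section 3.2), the image of the measure $(2\pi)^{-N}d\boldsymbol U$ is

$$\frac{(t_1t_2)^{(N-3)/2}(t_1-t_2)}{4\,(N-2)!}\,dt_1dt_2=\frac{s^{N-1}}{(N-2)!}\,ds\,dc,$$

where $t_1t_2=s^2$ and $t_1+t_2=2cs$, with $s>0$ and $c>1$.

Put $\eta_j=\lambda_js$ and $Q_j=(1+\lambda_jt_1)(1+\lambda_jt_2)=1+2c\eta_j+\eta_j^2$. The factor $e^{-(t_1W_{11}+t_2W_{22})/2}$ has mean $e^{-\sigma cs}\prod_jQ_j^{-1/2}$. Under the probability tilted by this factor, the $x_{ij}$ remain independent and centered. Their variances are $v_{ij}=\lambda_j/(1+\lambda_jt_i)$, with $t_i=0$ for $i\ge3$.

By the Cauchy–Binet formula, $\det\boldsymbol W$ is the sum, over all square submatrices of $(x_{ij})$, of the squared determinant times $\sigma$ to the number of omitted rows. The expected squared determinant of a matrix with independent centered entries is the permanent of their variances. The tilted mean of $\det\boldsymbol W$ is therefore

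$$[z_1\cdots z_N]\ e^{\sigma\sum_iz_i}\prod_j\Big(1+\sum_iv_{ij}z_i\Big).$$

The variables $z_3,\dots,z_N$ enter only through their sum $z$, so $[z_3\cdots z_N]$ equals $(N-2)!\,[z^{N-2}]$. Differentiate with respect to $\sigma$ and extract $[z_1z_2]$. The tilted mean of $\partial_\sigma\det\boldsymbol W$ is $(N-2)!\,[z^{N-2}]h(z)$, where

$$h(z)=e^{\sigma z}\prod_j(1+\lambda_jz)\,\big\{A_1+A_2+z(A_1A_2-B)\big\},$$

$$A_i=\sigma+\sum_j\frac{v_{ij}}{1+\lambda_jz},\qquad B=\sum_j\frac{v_{1j}v_{2j}}{(1+\lambda_jz)^2}.$$

By construction, $h$ is entire, has nonnegative coefficients and does not depend on $N$. Tonelli's theorem gives

$$\sum_{N\ge2}\zeta^{N-1}\,\mathbb E\operatorname{tr}\boldsymbol W^{-1}=\int_1^\infty\!\!\int_0^\infty\zeta s\,h(\zeta s)\,e^{-\sigma cs}\prod_jQ_j^{-1/2}\,ds\,dc. \tag{4}$$

*Step 2: integration by parts.* Define $\phi=e^{-\sigma bs}\prod_j(1+\zeta\eta_j)Q_j^{-1/2}$ and

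$$p=\sigma s+\sum_j\frac{\eta_j}{(1+\zeta\eta_j)Q_j},\qquad q=\sum_j\frac{\eta_j^2}{(1+\zeta\eta_j)Q_j},\qquad w=\sum_j\frac{\eta_j^2}{(1+\zeta\eta_j)^2Q_j}.$$

At $z=\zeta s$, we have $sA_1=p+qt_2/s$, $sA_2=p+qt_1/s$ and $s^2B=w$. The integrand in (4) is thus

$$\mathcal I=\big\{2\zeta(p+cq)+\zeta^2(p^2+2cpq+q^2-w)\big\}\phi.$$

Differentiating one covariate at a time gives

$$\partial_c\phi=-(p+\zeta q)\phi,\qquad s\,\partial_s\phi=-\big(bp+(1-c\zeta)q\big)\phi,\qquad\partial_c(p+cq)+\partial_s(sq)=q+w. \tag{5}$$

For the last identity, covariate $j$ contributes its term in $q$ multiplied by

$$\Big(1-\frac{2(1+c\eta_j)}{Q_j}\Big)+\Big(3-\frac{\zeta\eta_j}{1+\zeta\eta_j}-\frac{2(c\eta_j+\eta_j^2)}{Q_j}\Big)=1+\frac1{1+\zeta\eta_j}.$$

The identities (5) imply

$$(p^2+2cpq+q^2-w)\phi=q\phi-\partial_c\{(p+cq)\phi\}-\partial_s(sq\phi),$$

$$\delta q\phi=\partial_c(b\phi)-\partial_s(s\phi).$$

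Substitute these and $p\phi=-\partial_c\phi-\zeta q\phi$ into $\mathcal I$, and use $2c\zeta-\zeta^2=1-\delta$. The result is

$$\mathcal I=q\phi-\partial_c\big\{\big(c+\zeta+\zeta^2(p+cq)\big)\phi\big\}+\partial_s\big\{s(1-\zeta^2q)\phi\big\}.$$

Integrate over $s>0$ and $1<c<C$, and let $C\to\infty$. The last term integrates to zero, because $\phi\le e^{-\sigma bs}$ and $q$ is bounded. The middle term leaves two boundary terms.

At $c=1$, (5) gives $\int(p+q)\phi\,ds=(1-\zeta)^{-1}\int\phi\,ds$. This boundary contributes

$$\Big(1+\zeta+\frac{\zeta^2}{1-\zeta}\Big)\int_0^\infty\phi\,ds=\frac1{1-\zeta}\int_0^\infty\phi\,ds.$$

At $c=C$, substitute $u=bs$, which turns $\phi$ into $\Phi$. We have $0\le p+cq\le s(\sigma+\sum_j\lambda_j)$. By dominated convergence, this boundary contributes $-\int_0^\infty\Phi_\infty\,du$ in the limit. That is minus $\mathbb E[W^{-1}]$ for $N=1$, the term missing from the left side of (4).

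The same substitution turns $q\phi\,ds$ into $\Gamma\,du$, and $ds$ into $du/(1-\zeta)$ at $c=1$. Hence

$$\sum_{N\ge1}\zeta^{N-1}\,\mathbb E\operatorname{tr}\boldsymbol W^{-1}=\int_0^\infty\Big\{\frac{\Phi|_{c=1}}{(1-\zeta)^2}+\int_1^\infty\Gamma\,dc\Big\}\,du .$$

*Step 3: inversion.* The left side equals $\int_0^\infty\mathcal Z\,du$. Both $\mathcal Z$ and the expression in braces are $e^{-\sigma u}$ times a continuous function of $u$ that does not depend on $\sigma$. The equality holds for every $\sigma>0$, so uniqueness of Laplace transforms gives (3). ∎

**Proof of Theorem 1.**

*Step 1: isolating one covariate.* Fix $k\in S$ and $\zeta\in(0,1)$. Define $\Phi^\circ$, $\Gamma^\circ$ and $\Phi_\infty^\circ$ with $S\setminus\{k\}$ in place of $S$ in the sums and products, keeping the factor $e^{-\nu_Su}$. Let $\mathcal Z^\circ$ be the right side of (3) with these functions. None of them depends on $\mu_k$, and

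$$\Phi=F_k\Phi^\circ,\qquad\Gamma=G_k\Phi^\circ+F_k\Gamma^\circ.$$

Since $G_k=\partial_c^2M_k$ and $\partial_c\Phi^\circ=\delta\Gamma^\circ$, integration by parts gives

$$\int_1^\infty G_k\Phi^\circ dc=\frac{\Phi_\infty^\circ}{r_k-\zeta}-(\Phi^\circ\partial_cM_k)\big|_{c=1}-\int_1^\infty\delta\,(\partial_cM_k)\,\Gamma^\circ dc .$$

By Lemma 2(c), $F_k=\zeta+(1-\zeta)^2\partial_cM_k$ at $c=1$, so the boundary term at $c=1$ cancels in (3). Applying Lemma 2(c) again under the integral yields

$$\mathcal Z=\zeta\mathcal Z^\circ+\frac{\Phi_\infty^\circ}{r_k-\zeta}+2\zeta\int_1^\infty M_k\Gamma^\circ dc .$$

*Step 2: the fraction learned.* Write $\boldsymbol x_j=\sqrt{\lambda_j}\,\boldsymbol z_j$, so that $u\boldsymbol W_S=u\nu_S\boldsymbol I+\sum_{j\in S}\mu_j\boldsymbol z_j\boldsymbol z_j^\top$. Then

$$\ell_k(S)=\int_0^\infty\mathbb E\big[\boldsymbol x_k^\top e^{-u\boldsymbol W_S}\boldsymbol x_k\big]du=-\lambda_k\int_0^\infty\partial_{\mu_k}\mathbb E\operatorname{tr}e^{-u\boldsymbol W_S}\,du .$$

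The derivative of the expected trace is at most $N$ in absolute value, so the series $\mathcal Z$ can be differentiated term by term. The integral over $c$ can be differentiated as well, because $\partial_\mu M=O(c)$ locally uniformly in $\mu$, and $\Gamma^\circ=O(c^{-3})$. By Lemma 2(b),

$$\sum_{N\ge1}\zeta^{N-1}\ell_k(S)=\lambda_k\int_0^\infty\Big\{\frac{\Phi_\infty^\circ}{r_k(r_k-\zeta)^2}+2\zeta\int_1^\infty\frac{M_k(1+M_k)}{\sqrt{D_k}}\,\Gamma^\circ dc\Big\}du. \tag{6}$$

*Step 3: dividends.* Since $e^{-\nu_Su}=e^{-\nu u}\prod_{j\notin S}e^{-\mu_j}$,

$$\Phi_\infty^\circ=e^{-\nu u}\prod_{j\ne k}\big[e^{-\mu_j}+\mathbf 1_{j\in S}(r_j^{-1}-e^{-\mu_j})\big],$$

$$\Gamma^\circ=e^{-\nu u}\sum_{j\ne k}\mathbf 1_{j\in S}\,G_j\prod_{i\ne j,k}\big[e^{-\mu_i}+\mathbf 1_{i\in S}(F_i-e^{-\mu_i})\big].$$

Multiplying the right side of (6) by $\mathbf 1_{k\in S}$ makes it valid for all $S$. The dividend of $T$ is then the coefficient of $\prod_{j\in T}\mathbf 1_{j\in S}$. It is zero if $k\notin T$. If $k\in T$,

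$$\begin{aligned}\sum_{N\ge1}\zeta^{N-1}\mathsf d\ell_k(T)=\lambda_k\int_0^\infty e^{-\nu_Tu}\Bigg\{&\frac{\prod_{j\in T\setminus\{k\}}(r_j^{-1}-e^{-\mu_j})}{r_k(r_k-\zeta)^2}\\&+2\zeta\int_1^\infty\frac{M_k(1+M_k)}{\sqrt{D_k}}\sum_{j\in T\setminus\{k\}}G_j\prod_{i\in T\setminus\{j,k\}}(F_i-e^{-\mu_i})\,dc\Bigg\}du.\end{aligned}\tag{7}$$

We have $r_j^{-1}>e^{-\mu_j}$, because $1+2\mu_j<e^{2\mu_j}$. With Lemma 2(d), this shows that both terms in braces have nonnegative Taylor coefficients in $\zeta$. By Tonelli's theorem, we may compare the coefficients of $\zeta^{N-1}$ on the two sides.

Dropping the second term and using $[\zeta^{N-1}]\,r_k^{-1}(r_k-\zeta)^{-2}=Nr_k^{-N-2}$ gives (1). Finally, Lemma 1 gives $\mathsf dV_N(T)=\sum_{k\in T\cap\mathcal A}\lambda_k\,\mathsf d\ell_k(T)$. ∎

**Proof of Corollary 1.** Part (i) restates $V_N(S)=\sum_{T\subseteq S}\mathsf dV_N(T)$.

By inclusion–exclusion, the sum in (ii) is $\bar V$ times the probability that $\mathcal T$ lies in $S_0\cup\dots\cup S_m$ and meets each of $S_1,\dots,S_m$. The union itself is such a team, and it has positive probability.

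In (iii), the expected value of the first $j$ covariates is $\sum_T\mathsf dV_N(T)\binom j{|T|}/\binom K{|T|}$. Taking $i\le K-j$ forward differences replaces $\binom j{|T|}$ by $\binom j{|T|-i}\ge0$, which equals one when $|T|=i$. Some group of each size has a positive dividend. ∎

**Proof of Corollary 2.** Change coordinates within each source, first to make the covariance of the weights the identity, and then orthogonally to diagonalize the covariance of the covariates. The training data now follow the model of Section 2.

The proof of Lemma 1 applies with $x_{0k}$ replaced by $\hat x_{0k}$, its conditional mean given what the firm observes of that source at prediction. Flipping the sign of column $j$ shows that $\mathbb E[\boldsymbol x_j^\top\boldsymbol W_S^{-1}\boldsymbol x_k]=0$ for $j\ne k$. Value is therefore $\sum_k\mathbb E[\hat x_{0k}^2]\,\ell_k(S)$, where $S$ is the union of the sources held.

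By Theorem 1, this is a nonnegative combination of the indicators $\mathbf 1_{T\subseteq S}$. Each of them indicates that the firm holds all the sources that $T$ meets. ∎

## B Proofs for Section 4

**Proof of Theorem 2.** Let $L_N(S)=-\mathbb E\ln\det\boldsymbol W_S$ at sample size $N$, with $L_0=0$. The error $v$ is a Schur complement in the corresponding matrix for $N+1$ individuals, so $2U_N=L_{N+1}-L_N$.

Let $\vartheta_N(u)$ be the dividend of $T$ in $S\mapsto\mathbb E\operatorname{tr}e^{-u\boldsymbol W_S}$, with $\vartheta_0=\vartheta_{-1}=0$. Since $-\ln x=\int_0^\infty(e^{-ux}-e^{-u})\,du/u$ and $T$ is nonempty,

$$\mathsf dL_N(T)=\int_0^\infty\vartheta_N(u)\,\frac{du}u.$$

Substituting $\Phi|_{c=1}=\Phi_\infty-\int_1^\infty\delta\Gamma\,dc$ in (3) gives

$$(1-\zeta)^2\mathcal Z=\Phi_\infty+2\zeta\int_1^\infty(c-1)\Gamma\,dc.$$

Take dividends as in Step 3 of the proof of Theorem 1:

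$$\sum_{N\ge0}\zeta^N(\vartheta_{N+1}-2\vartheta_N+\vartheta_{N-1})=e^{-\nu_Tu}\Big\{\prod_{j\in T}(r_j^{-1}-e^{-\mu_j})+2\zeta\int_1^\infty(c-1)\sum_{j\in T}G_j\prod_{i\in T\setminus\{j\}}(F_i-e^{-\mu_i})\,dc\Big\}.$$

By Lemma 2(d), every coefficient on the right is strictly positive. Integrating against $du/u$ gives $\mathsf dU_0(T)>0$ and $\mathsf dU_N(T)>\mathsf dU_{N-1}(T)$ for $N\ge1$. ∎

**Lemma 4 (A matrix inequality).** *Let $\boldsymbol A$ be a fixed positive definite matrix, and let $\boldsymbol x_j\sim\mathcal N(0,\lambda_j\boldsymbol I)$, $j=1,2$, be independent. Write $\boldsymbol X_j=\boldsymbol x_j\boldsymbol x_j^\top$. Then*

$$\mathbb E\big[(\boldsymbol A+\boldsymbol X_1+\boldsymbol X_2)^{-1}-(\boldsymbol A+\boldsymbol X_1+\lambda_2\boldsymbol I)^{-1}-(\boldsymbol A+\lambda_1\boldsymbol I+\boldsymbol X_2)^{-1}+(\boldsymbol A+\lambda_1\boldsymbol I+\lambda_2\boldsymbol I)^{-1}\big]\succeq0 .$$

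*Proof. Step 1: reduction to a scalar inequality.* By rotation, take $\boldsymbol A$ diagonal. Flipping the sign of one coordinate of both vectors shows that the expectation is diagonal.

Fix a coordinate $i$. Let $\boldsymbol B$ and $\boldsymbol v_j$ be $\boldsymbol A$ and $\boldsymbol x_j$ without that coordinate, and write $j'=3-j$. For $t>0$, put $\theta_j=2t\lambda_j$ and $\boldsymbol\Theta=\operatorname{diag}(\theta_1,\theta_2)$. For positive definite $\boldsymbol C$, define

$$h_j(\boldsymbol C)=\ln\Big(1+\frac{\theta_j}{1+\boldsymbol v_j^\top\boldsymbol C^{-1}\boldsymbol v_j}\Big),\qquad f_j=e^{-h_j(\boldsymbol B+\lambda_{j'}\boldsymbol I)/2}.$$

Let $\boldsymbol P=\boldsymbol I_2+(\boldsymbol v_1,\boldsymbol v_2)^\top\boldsymbol B^{-1}(\boldsymbol v_1,\boldsymbol v_2)$.

The $i$th diagonal entry of each inverse is the reciprocal of a Schur complement. For the first inverse, that complement is $A_{ii}+(x_{i1},x_{i2})\boldsymbol P^{-1}(x_{i1},x_{i2})^\top$. Write each reciprocal as a Laplace integral and integrate out $(x_{i1},x_{i2})$. The $i$th diagonal entry of the expectation becomes

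$$\int_0^\infty e^{-tA_{ii}}\Big\{\mathbb E\sqrt{\frac{\det\boldsymbol P}{\det(\boldsymbol P+\boldsymbol\Theta)}}-e^{-t\lambda_2}\mathbb Ef_1-e^{-t\lambda_1}\mathbb Ef_2+e^{-t(\lambda_1+\lambda_2)}\Big\}dt .$$

It suffices to show that

$$\mathbb E\sqrt{\frac{\det\boldsymbol P}{\det(\boldsymbol P+\boldsymbol\Theta)}}\ \ge\ \mathbb Ef_1\,\mathbb Ef_2. \tag{8}$$

The expression in braces is then at least $\prod_j(\mathbb Ef_j-e^{-t\lambda_j})$, which is nonnegative because $f_j\ge(1+\theta_j)^{-1/2}\ge e^{-t\lambda_j}$.

*Step 2: a tangent bound.* For $a_1,a_2\ge0$, the Sherman–Morrison formula gives

$$\det\big(\boldsymbol P+\operatorname{diag}(a_1,a_2)\big)=\big(1+a_2+\boldsymbol v_2^\top\boldsymbol B^{-1}\boldsymbol v_2\big)\Big(1+a_1+\boldsymbol v_1^\top\Big(\boldsymbol B+\frac{\boldsymbol v_2\boldsymbol v_2^\top}{1+a_2}\Big)^{-1}\boldsymbol v_1\Big),$$

and the same holds with the indices exchanged. Raise $a_1$ and $a_2$ from zero to $\theta_1$ and $\theta_2$ one at a time, and average over the two orders:

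$$\ln\frac{\det(\boldsymbol P+\boldsymbol\Theta)}{\det\boldsymbol P}=\frac12\sum_j\Big[h_j\big(\boldsymbol B+\boldsymbol v_{j'}\boldsymbol v_{j'}^\top\big)+h_j\Big(\boldsymbol B+\frac{\boldsymbol v_{j'}\boldsymbol v_{j'}^\top}{1+\theta_{j'}}\Big)\Big].$$

The function $h_j$ is concave and increasing, because

$$(1+\boldsymbol v^\top\boldsymbol C^{-1}\boldsymbol v)^{-1}=\min_{\boldsymbol e}\big\{(1-\boldsymbol e^\top\boldsymbol v)^2+\boldsymbol e^\top\boldsymbol C\boldsymbol e\big\}.$$

Its gradient $\boldsymbol H_j$ at $\boldsymbol B+\lambda_{j'}\boldsymbol I$ is therefore positive semidefinite. It is bounded and depends only on $\boldsymbol v_j$.

Let $\kappa_j=\frac12\big(1+\frac1{1+\theta_j}\big)$. Bound $h_j$ by its tangent, apply $e^{-x}\ge1-x$, and use the independence of $\boldsymbol v_1$ and $\boldsymbol v_2$. The left side of (8) is at least

$$\mathbb Ef_1\,\mathbb Ef_2-\frac12\sum_j\operatorname{tr}\Big(\mathbb E[f_{j'}\boldsymbol H_{j'}]\ \mathbb E\big[f_j(\kappa_j\boldsymbol v_j\boldsymbol v_j^\top-\lambda_j\boldsymbol I)\big]\Big).$$

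*Step 3: the sign of the correction.* It remains to show that the last expectation is negative semidefinite. It is diagonal by sign symmetry. Let $q=\boldsymbol v_j^\top(\boldsymbol B+\lambda_{j'}\boldsymbol I)^{-1}\boldsymbol v_j$ and drop the index $j$, so that $f^2=(1+q)/(1+q+\theta)$. For each coordinate $m$,

$$v_m\,\partial_{v_m}\ln f\le\frac{q\theta}{(1+q)(1+q+\theta)}\le\frac\theta{2+\theta}=\frac1\kappa-1 .$$

Gaussian integration by parts then gives $\mathbb E[fv_m^2]=\lambda\,\mathbb E[f+v_m\partial_{v_m}f]\le(\lambda/\kappa)\,\mathbb Ef$. This proves (8). ∎

**Proof of Theorem 3.** Let $\boldsymbol\gamma_0=\mathbb E[g_0\boldsymbol g\mid\boldsymbol w]$ and

$$\tilde{\boldsymbol W}_S=\mathbb E[\boldsymbol g\boldsymbol g^\top\mid\boldsymbol w]+\sum_{k\in S}\boldsymbol x_k\boldsymbol x_k^\top+\sum_{k\notin S}\lambda_k\boldsymbol I.$$

The moment calculation in the proof of Lemma 1 gives

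$$\tilde V(S)=\mathbb E\big[\boldsymbol\gamma_0^\top\tilde{\boldsymbol W}_S^{-1}\boldsymbol\gamma_0\big]+\sum_{k\in S\cap\mathcal A}\lambda_k\,\mathbb E\big[\boldsymbol x_k^\top\tilde{\boldsymbol W}_S^{-1}\boldsymbol x_k\big].$$

It suffices to show that the second difference from adding two covariates $i,j\notin S$ is nonnegative.

For the first term and the terms with $k\in S$, condition on $\boldsymbol w$ and the columns in $S$, and apply Lemma 4. If $i\in\mathcal A$, the term $k=i$ contributes

$$\lambda_i\,\mathbb E\big[\boldsymbol x_i^\top\big(\tilde{\boldsymbol W}_{S\cup\{i,j\}}^{-1}-\tilde{\boldsymbol W}_{S\cup\{i\}}^{-1}\big)\boldsymbol x_i\big].$$

This is nonnegative by Jensen's inequality over $\boldsymbol x_j$, because $\boldsymbol C\mapsto\boldsymbol x_i^\top\boldsymbol C^{-1}\boldsymbol x_i$ is convex. The term $k=j$ is symmetric. ∎

## C Proof for Section 5

I use the following form of the Silverstein and Bai (1995) equation, which is the content of Steps 3 and 4 of the proof of Theorem 1 in Colla Rizzi (2026). Suppose that $\mathcal A=\mathcal K$, the $K\lambda_k$ are bounded, $\nu$ is bounded away from zero, and $N/K$ has a positive finite limit. Then, uniformly in $S$,

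$$V_N(S)=\sum_{k\in S}\frac{N\lambda_k^2}{N\lambda_k+1-V_N(S)}+O(K^{-1/2}). \tag{9}$$

**Proof of Proposition 1.**

*Step 1: the limit equation.* Let $t>0$ satisfy $t\int\omega\,dH<1$. The function $t\psi$ is convex and positive on $[0,1)$, and its limit at one is below one. It therefore has a unique fixed point $\mathcal V(t)$, at which its slope is below one. By (9), $V_N(S)\to\mathcal V(t)$ whenever the measure with mass $1/K$ at each $\omega_k$, $k\in S$, converges to $tH$.

Let $\rho=\psi'(\mathcal V)<1$. Since $\psi$ depends on $(n,x)$ only through $n/(1-x)$, implicit differentiation gives

$$\alpha=\frac{\rho}{1-\rho},\qquad\mathcal V'(1)=\frac{\mathcal V}{1-\rho}=(1+\alpha)\mathcal V.$$

*Step 2: the distribution.* Let $S_t$ contain each covariate independently with probability $t\in(0,1)$. By Corollary 1(i), the law of large numbers and bounded convergence,

$$\mathbb E\big[t^{|\mathcal T|}\big]=\mathbb E[V_N(S_t)]/\bar V\ \longrightarrow\ \chi(t)\equiv\mathcal V(t)/\mathcal V .$$

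The limit satisfies $\chi(t)=tf(\chi(t))$. The function $f$ has nonnegative Taylor coefficients, with $f(1)=1$ and $f'(1)=\rho=\alpha/(1+\alpha)$. Hence $tf$ is a contraction of $[0,1]$. Conditioning on the first generation shows that its unique fixed point is the generating function of the total population. Convergence of generating functions gives convergence in distribution.

*Step 3: the mean.* Fatou's lemma gives $\liminf\mathbb E|\mathcal T|\ge1+\alpha$.

For the reverse inequality, fix an integer $m$ with $(1+1/m)\int\omega\,dH<1$. Sort the covariates by signal and deal them in turn into $m$ groups. The measure of each group converges to $H/m$.

For one such group $B$, enlarge the model by an independent twin $k'$ of each $k\in B$, with the same signal, and lower $\nu$ by $\sum_{k\in B}\lambda_k$. For large $K$, the error variance stays bounded away from zero. Every group of original covariates keeps its matrix $\boldsymbol W_S$, and hence its value and its dividend.

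For $k\in B$ and $k\in T\subseteq\mathcal K$, symmetry implies that the group $(T\setminus\{k\})\cup\{k'\}$ has dividend $\mathsf dV_N(T)$. These groups are distinct. By Theorem 1, all other dividends in the enlarged model are nonnegative. Writing $B'$ for the set of twins,

$$\sum_{k\in B}\ \sum_{T\subseteq\mathcal K:\,k\in T}\mathsf dV_N(T)\ \le\ V_N(\mathcal K\cup B')-\bar V\ \longrightarrow\ \mathcal V(1+1/m)-\mathcal V .$$

Summing over the $m$ groups gives

$$\limsup\ \bar V\,\mathbb E|\mathcal T|\le m\big[\mathcal V(1+1/m)-\mathcal V\big].$$

As $m\to\infty$, the right side tends to $\mathcal V'(1)=(1+\alpha)\mathcal V$. ∎

## D Proof for Section 6

**Proof of Proposition 2.** By Corollary 1(i), a coalition is worth $\bar V$ times the probability that it contains the firm and all $J\ge1$ holders that the team meets. By Theorem 1, $\mathcal T=\mathcal K$ with positive probability. This event supplies every strict inequality below.

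(i) A holder's marginal contribution is $\bar V$ times the probability that the team meets its group. The sum is $\bar V\,\mathbb E[J]$. Splitting a holding never lowers $J$, and it raises $J$ when $\mathcal T=\mathcal K$.

(ii) The Shapley value is linear in the game, and it divides the worth of a unanimity game equally among the required players (Shapley 1953). Given the team, the firm and each of the $J$ holders therefore receive $\bar V/(1+J)$. Jensen's inequality gives the lower bound. The upper bound holds because $J\ge1$ and $\Pr(J\ge2)>0$.

(iii) Suppose that the team meets $j$ of the merging holders and requires $p\ge1$ other players, counting the firm. If $j\le1$, the merger changes nothing. If $j\ge2$, the merging holders' share falls from $j/(j+p)$ to $1/(1+p)$, and the share of each other required player rises from $1/(j+p)$ to $1/(1+p)$. When $\mathcal T=\mathcal K$, we have $j\ge2$ and every player is required.

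(iv) Expected value is $\bar V\,\mathbb E[t^J]$. Jensen's inequality and $J\ge1$ give $t^{\mathbb E[J]}\le\mathbb E[t^J]\le t$. ∎
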